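# Random truncations of arbitrary unitary matrices and a fourth moment theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $U$ be any unitary matrix of size $n$. Keep each row with probability $s$ and each column with probability $t$, independently, where $0<s,t<1$. We prove that the spectrum of the truncation is controlled by $\kappa=\sum_{i,j}|U_{ij}|^4$. Once the effect of the numbers of rows and columns kept is removed, a sufficiently smooth linear statistic differs from its free probability prediction by a remainder whose mean and variance are $O(\kappa)$, uniformly in $n$ and $U$. Both orders are attained. Hence the generalized Kesten–McKay law holds if and only if $\kappa=o(n)$, and if and only if its second moment is the right one. When $\sum_{i,j}|U_{ij}|^6=o(\kappa)$, we describe the limits of the normalized remainder, as a process in $(s,t)$, in terms of Brownian bridges. The convergence is finite dimensional for smooth test functions and functional for polynomials. The condition on sixth powers is necessary for this description.

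## 1. Introduction

Take a unitary matrix $U$ of size $n$, and select each row with probability $s$ and each column with probability $t$, independently. Call $\mathcal U^{s,t}$ the resulting submatrix. For the DFT matrix and for Haar matrices, Farrell [7] showed that the spectral distribution of $\mathcal U^{s,t}(\mathcal U^{s,t})^*$ is asymptotically given by the generalized Kesten–McKay law $\mathcal D_{s,t}$, the law attached to two free projections.

In [4], Donati-Martin and Rouault coupled all these truncations and studied the trace as a process in $(s,t)$; see also their sequel with Beffara [2]. They split the trace into its mean, a term due to the numbers of rows and columns kept, and a remainder. The remainder has order $1$ for the DFT and for Haar matrices, with different limits. It has order $n^{1/2}$ for permutation matrices.

Farrell's law has counterparts for other matrices. Tulino, Caire, Shamai and Verdú [14] obtained asymptotic freeness for the DFT, and Anderson and Farrell [1] for Hadamard matrices and other flat ensembles. Kunisky [9] reduced the law to the vanishing of the normalized traces of all powers of a centered product of projections, and checked this for incoherent tight frames. Vázquez-Becerra [15] proved that traces of polynomials have bounded cumulants in the setting of [1], and computed covariances for ensembles built on the DFT. The estimates in these works use entries of size at most $n^{-1/2+o(1)}$.

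The three examples of [4] suggest a question in which no such assumption appears. For any $U$, the variance of their remainder is $s(1-s)t(1-t)\kappa$, where $\kappa=\sum|U_{ij}|^4$ ranges from $1$ for flat matrices to $n$ for permutations. This number comes from the trace alone. Does it measure the distance of the *whole spectrum* from the free prediction, for *every* unitary matrix? We prove that it does, for sufficiently smooth statistics and fixed $s,t\in(0,1)$. To our knowledge, neither these bounds nor the resulting necessary and sufficient conditions were known.

In Sec. 2 we extend the decomposition of [4] to general test functions and define the limiting processes. Sec. 3 contains the statements. Theorem 3.1 is the dimension-free bound, Theorem 3.2 characterizes Farrell's law, and Theorem 3.3 describes the second order. They are deduced in Sec. 4 from two estimates. The first, proved in Sec. 5, bounds sums indexed by Eulerian graphs by $\kappa$. The general bound of Mingo and Speicher [11] gives $n$ for these sums, and the flat case has been studied recently in [8]. The second, proved in the Appendix, is a resolvent estimate. Its stability and continuity steps follow the usual scheme for local laws (see [6]), but we work with second moments throughout, so that the dimension never enters.

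## 2. Notations

### 2.1. The main statistics

The matrix $U\in\mathbb U(n)$ is deterministic, and dependence on $n$ is left implicit. Set
$$\kappa=\kappa_4=\sum_{i,j}|U_{ij}|^4,\qquad \kappa_6=\sum_{i,j}|U_{ij}|^6,\qquad \varepsilon=(\kappa_6/\kappa)^{1/4}.$$
Then $1\le\kappa\le n$ and $\kappa/n\le\varepsilon^4\le\max|U_{ij}|^2$.

Let $R_i,C_j$ be independent and uniform on $[0,1]$. Put
$$x_i(s)=\mathbf 1_{R_i\le s}-s,\qquad y_j(t)=\mathbf 1_{C_j\le t}-t,$$
$$G_s=n^{-1/2}\sum_i x_i(s),\qquad F_t=n^{-1/2}\sum_j y_j(t),$$
$$P_s=\operatorname{diag}(\mathbf 1_{R_i\le s}),\qquad Q_t=U\operatorname{diag}(\mathbf 1_{C_j\le t})U^*.$$
The matrix $\mathcal M^{s,t}=P_sQ_tP_s$ is $\mathcal U^{s,t}(\mathcal U^{s,t})^*$ completed by zeros. We study $\mathcal T_{s,t}(f)=\operatorname{Tr}f(\mathcal M^{s,t})$.

Write $c=s+t-2st$ and $\sigma=\sqrt{s(1-s)t(1-t)}$. If $p,q$ are free projections with traces $s,t$, the law of $pqp$ is [16, Example 3.6.7]
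$$\mathcal D_{s,t}=(1-s\wedge t)\delta_0+(s+t-1)_+\delta_1+\frac{\sqrt{(4\sigma^2-(x-c)^2)_+}}{2\pi x(1-x)}\,dx .$$
Its mean is $st$. Writing $f(x)=f(0)(1-x)+f(1)x+x(1-x)\tilde f(x)$, we get
$$\Phi_f(s,t):=\int f\,d\mathcal D_{s,t}=f(0)(1-st)+f(1)st+\frac{2\sigma^2}{\pi}\int_{-1}^1\tilde f(c+2\sigma y)\sqrt{1-y^2}\,dy .$$
So for $f\in\mathcal C^3=\mathcal C^3([0,1])$, the function $\Phi_f$ is differentiable on $(0,1)^2$. We define the remainder $\mathcal Z(f)$ by
$$\mathcal T_{s,t}(f)=n\Phi_f+n^{1/2}\big(\partial_s\Phi_f\,G_s+\partial_t\Phi_f\,F_t\big)+\mathcal Z_{s,t}(f).\tag{2.1}$$
For $f(x)=x$ this is the decomposition of [4]. The linear form $f\mapsto\mathcal Z_{s,t}(f)$ is continuous on $\mathcal C^3$ and vanishes on constants.

For $k\ge1$ we also set
$$Z_k(s,t)=\operatorname{Tr}\big((P_s-s)(Q_t-t)\big)^k,\qquad a_k(f)=\frac1{\pi\sigma^k}\int_0^\pi f(c+2\sigma\cos\theta)\cos k\theta\,d\theta .$$
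If $f$ is a polynomial, then $\Phi_f$ and $a_k(f)$ are polynomials in $(s,t)$, and all these objects are defined on $[0,1]^2$.

### 2.2. Gaussian processes and bridges

Let $g(s,s')=s\wedge s'-ss'$. We take independent Brownian bridges $B_r,B'_r$ ($r\ge0$). Independently, we take independent centered continuous Gaussian processes $W_k$ ($k\ge1$) on $[0,1]^2$, with covariances $g(s,s')^kg(t,t')^k$. Thus $W_1$ is the tied-down bivariate bridge. Define
$$H_{k,r}(s,t)=\begin{cases}k\sigma^{k-1}B_r(s)B'_r(t)&k\text{ odd},\\[2pt] \frac k2\sigma^{k-2}\big[t(1-t)B_r(s)^2+s(1-s)B'_r(t)^2-2\sigma^2\big]&k\text{ even}.\end{cases}$$

Let $\lambda_1\ge\dots\ge\lambda_n$ and $\mu_1\ge\dots\ge\mu_n$ be the singular values of the two entrywise squares
$$S=(|U_{ij}|^2),\qquad K=(U_{ij}^2).$$
They lie in $[0,1]$, and $\sum\lambda_r^2=\sum\mu_r^2=\kappa$. Put $\gamma_1=0$ and $\gamma_k=k\sum_r(\lambda_r^{2k}+\mu_r^{2k})$ for $k\ge2$. The comparison processes are
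$$\widehat Z_k=\sum_{r=1}^n\lambda_r^kH_{k,r}+\sqrt{\gamma_k}\,W_k,\qquad \widehat{\mathcal Z}(f)=\sum_{k\ge1}a_k(f)\widehat Z_k .$$
We have $\operatorname{Var}\widehat Z_k=\sigma^{2k}(k^2\sum_r\lambda_r^{2k}+\gamma_k)\le3k^2\sigma^{2k}\kappa$ and $\sigma^k|a_k(f)|\le Ck^{-3}\|f\|_{\mathcal C^3}$. Hence the series converges in $L^2$, and
$$\operatorname{Var}\widehat{\mathcal Z}_{s,t}(f)\le C\|f\|_{\mathcal C^3}^2\,\kappa.\tag{2.2}$$

## 3. Convergence in distribution

We start with a bound which requires no assumption on $U$.

**Theorem 3.1.** *There is an absolute integer $\nu\ge3$ with the following property. For each $(s,t)\in(0,1)^2$ there is $C=C(s,t)$ such that, for all $n$, all $U\in\mathbb U(n)$ and all $f\in\mathcal C^\nu$,*
$$|\mathbb E\,\mathcal Z_{s,t}(f)|\le C\|f\|_{\mathcal C^\nu}\,\kappa,\qquad \operatorname{Var}\mathcal Z_{s,t}(f)\le C\|f\|^2_{\mathcal C^\nu}\,\kappa .$$
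*Both orders are attained for every $U$, since*
$$\mathbb E\,\mathcal Z_{s,t}(x^2)=\operatorname{Var}\mathcal Z_{s,t}(x)=\sigma^2\kappa.\tag{3.1}$$

Now consider a sequence of matrices $U\in\mathbb U(n)$ with $n\to\infty$. A convergence of processes indexed by $f$ is said to hold *in the sense $(*)$* if it holds

- for the joint law of finitely many real $f\in\mathcal C^\nu$ at finitely many points of $(0,1)^2$, and
- in the Skorokhod space $D([0,1]^2)$ of [3], for real polynomials $f$.

**Theorem 3.2.** *Fix $(s,t)\in(0,1)^2$. The following are equivalent:*

1. *$\kappa=o(n)$;*
2. *the empirical spectral distribution of $\mathcal M^{s,t}$ converges weakly to $\mathcal D_{s,t}$, almost surely;*
3. *$n^{-1}\mathbb E\operatorname{Tr}(\mathcal M^{s,t})^2\to\int x^2\,d\mathcal D_{s,t}$.*

*When they hold, we have, in the sense $(*)$,*
$$n^{-1/2}\big(\mathcal T(f)-\mathbb E\mathcal T(f)\big)\longrightarrow\partial_s\Phi_f\,B_0(s)+\partial_t\Phi_f\,B'_0(t).$$

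So the fourth moment of the singular values decides the whole limit law, and it does so for all $(s,t)$ at once.

For the second order, set $\overline{\mathcal Z}(f)=\kappa^{-1/2}(\mathcal Z(f)-\mathbb E\mathcal Z(f))$. We say that two sequences *have the same limits* if every subsequence has a further subsequence along which both converge in distribution, to the same law.

**Theorem 3.3.**

1. *If $\kappa_6=o(\kappa)$, in particular if $\max|U_{ij}|\to0$, then $\overline{\mathcal Z}(f)$ and $\kappa^{-1/2}\widehat{\mathcal Z}(f)$ have the same limits in the sense $(*)$.*
2. *Conversely, suppose that they have the same limits, jointly for $f=x$ and $f=x^2$, at one point of $(0,1)^2$ with $s\neq\frac12$ and $t\ne\frac12$. Then $\kappa_6=o(\kappa)$.*
3. *If $\kappa\to\infty$, then, with no condition on $\kappa_6$, the sequence $\overline{\mathcal Z}(f)$ is tight in the sense $(*)$ and all its limit points are Gaussian.*

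In many intermediate regimes, a single bridge drives every statistic.

**Corollary 3.4.** *Suppose that $\kappa\to\infty$, $\kappa_6=o(\kappa)$ and $\sum_r(\lambda_r^4+\mu_r^4)=o(\kappa)$. Then $\overline{\mathcal Z}(f)\to a_1(f)W_1$ in the sense $(*)$.*

For example, let $U$ be the $m$-th tensor power of the plane rotation of angle $\theta$, where $\alpha=|\cos2\theta|\in(0,1)$. Then $\kappa=(1+\alpha^2)^m$, which can be any power of $n=2^m$ with exponent in $(0,1)$. Also $\sum\lambda_r^4=\sum\mu_r^4=(1+\alpha^4)^m$ and $\max|U_{ij}|\to0$. So Theorem 3.2 and Corollary 3.4 apply, although $U$ is far from flat.

**Remark 3.5.** If all $|U_{ij}|^2=1/n$, then $\lambda=(1,0,\dots,0)$ and $\widehat Z_1=B_1\otimes B_1'$, as in [4]. The trace cannot tell such matrices apart, but the higher statistics can. Every real Hadamard matrix has $\gamma_k=2k$ for $k\ge2$. For the Fourier matrix of an abelian group $\mathbb G$ we have $(KK^*)_{ab}=n^{-1}\mathbf 1_{2a=2b}$, so $\gamma_k=k(1+|2\mathbb G|^{1-k})$.

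**Remark 3.6.** Let $X,Y$ be independent diagonal matrices, each with i.i.d. bounded real entries of a fixed nondegenerate law. Then $X$ and $UYU^*$ are asymptotically free if and only if $\kappa=o(n)$; see Sec. 4.3. This extends the corresponding results of [14, 1]. A statement of similar flavour, for ultraproducts of singular maximal abelian subalgebras, is due to Popa [13].

**Remark 3.7.** The proof gives a large value of $\nu$, which we have not tried to optimize. We do not prove tightness in $D([0,1]^2)$ for non-polynomial $f$.

## 4. Proofs

### 4.1. A Chebyshev expansion

Chebyshev polynomials diagonalize the fluctuations of Jacobi ensembles [5], and the traces $Z_k$ appear in [9]. We need the following exact relation.

**Lemma 4.1.** *For every polynomial $f$, we have $\mathcal Z(f)=\sum_{k\ge1}a_k(f)Z_k$.*

*Proof.* Fix $(s,t)\in(0,1)^2$. Let $p,q$ be projections in an algebra with a normalized trace $\varphi$. Expanding the product gives
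$$\varphi\big(((p-s)(q-t))^k\big)=\varphi(\Pi_k(pqp))+\alpha_k\varphi(p)+\beta_k\varphi(q),$$
where the polynomial $\Pi_k$ and the numbers $\alpha_k,\beta_k$ depend only on $k,s,t$.

First take $p,q$ of rank one on $\mathbb C^2$, with $\operatorname{Tr}pq=c+2\sigma\cos\theta$. Then $(p-s)(q-t)$ has trace $2\sigma\cos\theta$ and determinant $\sigma^2$. So $\Pi_k(c+2\sigma\cos\theta)-2\sigma^k\cos k\theta$ does not depend on $\theta$. Therefore $f-\sum a_k(f)\Pi_k$ is constant, and for all $p,q$,
$$\varphi(f(pqp))-\sum_ka_k(f)\,\varphi\big(((p-s)(q-t))^k\big)=\ell(\varphi(p),\varphi(q)),$$
where $\ell$ is an affine function depending only on $f,s,t$.

Next take $p,q$ free, with traces $s',t'$. Write $p-s=(p-s')+(s'-s)$, and likewise for $q$. The terms of order $0$ and $1$ in $(s'-s,t'-t)$ are traces of alternating products of centered elements, so they vanish. Hence $\ell$ is the tangent plane to $\Phi_f$ at $(s,t)$.

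Finally take $p=P_s$, $q=Q_t$ and $\varphi=n^{-1}\operatorname{Tr}$, and compare with (2.1). The identity is polynomial in $(s,t)$ for fixed projections, so it extends to the closed square. □

In particular $\mathcal Z(x)=Z_1$ and $\mathcal Z(x^2)=Z_2+2cZ_1$. In $\mathbb EZ_1^2$ and in $\mathbb EZ_2$, the two row indices must coincide, and so must the two column indices. This gives (3.1).

### 4.2. Proof of Theorem 3.1

Put $X=\operatorname{diag}(x_i(s))/\sqrt{s(1-s)}$ and $Y=\operatorname{diag}(y_j(t))/\sqrt{t(1-t)}$. For $0<\eta<1/2$, let
$$\Omega_\eta=\{w\in\mathbb C:\ |w|\le1-\eta,\ |\operatorname{Im}w|\ge\eta|w|\}.$$
The next proposition is proved in the Appendix.

**Proposition 4.2.** *For $w\in\Omega_\eta$, the matrix $1-wXUYU^*$ is invertible. The variable $\Lambda(w)=\operatorname{Tr}[(1-wXUYU^*)^{-1}-1]$ satisfies*
$$|\mathbb E\Lambda(w)|+\operatorname{Var}\Lambda(w)\le C(s,t)\,\eta^{-\nu_0}\kappa,$$
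*where $\nu_0$ is an absolute integer.*

For nonreal $z$, let $f_z(x)=(z-x)^{-1}$ and write $z=c+\sigma(w+w^{-1})$ with $|w|<1$. With $T_k$ the Chebyshev polynomials,
$$f_z(x)=\frac{w}{\sigma(1-w^2)}\Big(1+2\sum_{k\ge1}w^k\,T_k\Big(\frac{x-c}{2\sigma}\Big)\Big).$$
For small $w$ the series converges in $\mathcal C^3$, and Lemma 4.1 gives
$$\mathcal Z_{s,t}(f_z)=\frac{w\,\Lambda(w)}{\sigma(1-w^2)} .$$
Both sides are analytic on each open half-disc, so this holds for all nonreal $z$.

When $|z|\le3$, the modulus $|w|$ is bounded below, and $|\operatorname{Im}z|=\sigma|\operatorname{Im}w|(|w|^{-2}-1)$. Thus $w\in\Omega_\eta$ with $\eta=c_0|\operatorname{Im}z|$, for some $c_0=c_0(s,t)>0$. So $\mathcal Z(f_z)$ has mean at most $C|\operatorname{Im}z|^{-\nu_0-1}\kappa$ in modulus, and standard deviation at most $C|\operatorname{Im}z|^{-\nu_0-1}\kappa^{1/2}$.

Take $\nu=\nu_0+5$. A function $f\in\mathcal C^\nu$ has an almost analytic extension $f^\sharp$ supported in $[-1,2]\times[-1,1]$, with $|\bar\partial f^\sharp(z)|\le C\|f\|_{\mathcal C^\nu}|\operatorname{Im}z|^{\nu-1}$. The Helffer–Sjöstrand formula
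$$f=-\frac1\pi\int\bar\partial f^\sharp(z)\,f_z\,d^2z$$
converges in $\mathcal C^3$. We apply $\mathcal Z_{s,t}$ under the integral and use Minkowski's inequality. □

### 4.3. Cumulants

A *pattern* $\mathcal G$ is a finite connected directed multigraph whose vertices are of row type or of column type. Each edge joins vertices of different types. Each vertex $v$ has the same number $d_v\ge1$ of incoming and outgoing edges. An edge $e$ carries the matrix $A_e=U$ if it starts at a row vertex, and $A_e=U^*$ otherwise. Set
$$\tau(\mathcal G)=\sum_{(i_v)}\ \prod_{e=(u\to v)}(A_e)_{i_ui_v},\tag{4.1}$$
where each $i_v$ runs over $\{1,\dots,n\}$.

We call $\mathcal G$ a *doubled cycle* if, forgetting orientations, it is a cycle of length $2\ell$ with every edge doubled. For $\ell=1$ this means two vertices joined by four edges. The following is proved in Sec. 5.

**Proposition 4.3.** *If $d_v\ge2$ for all $v$, then $|\tau(\mathcal G)|\le\kappa$. If moreover $\mathcal G$ is not a doubled cycle, then $|\tau(\mathcal G)|\le\varepsilon\kappa$.*

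A *mark* at $v$ is a factor $\zeta(R_{i_v})$ or $\zeta(C_{i_v})$, according to the type of $v$, with $\zeta$ bounded and centered. A *marked sum* is obtained by inserting marks in the summand of (4.1), so that each vertex with $d_v=1$ carries exactly one. For instance, $Z_k$ is a marked sum on the oriented $2k$-gon. The conjugate of a marked sum is a marked sum, with the edges reversed.

Let $\Sigma_1,\dots,\Sigma_m$ be marked sums. The formula for cumulants of products [10] and independence give
$$\operatorname{cum}(\Sigma_1,\dots,\Sigma_m)=\sum_\pi\tau(\mathcal G_\pi)\prod_{B\in\pi}\operatorname{cum}(B).\tag{4.2}$$
Here $\pi$ is a partition of all the marks into blocks of one type and of size at least two. The graph $\mathcal G_\pi$ is obtained from the $m$ patterns by gluing the vertices whose marks lie in a common block, and only connected $\mathcal G_\pi$ are kept. The factor $\operatorname{cum}(B)$ is the joint cumulant of the marks of $B$, taken at a single uniform variable.

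A vertex with $d_v=1$ is always glued to another vertex. So Proposition 4.3 applies to $\mathcal G_\pi$, and
$$\operatorname{cum}(\Sigma_1,\dots,\Sigma_m)=O(\kappa)\qquad(m\ge1).\tag{4.3}$$

This proves Remark 3.6. Indeed, the trace of a cyclically alternating product of centered polynomials in $X$ and $UYU^*$ is a marked sum, so its mean is $O(\kappa)$. Conversely, after centering $X$ and $Y$, the mean of $\operatorname{Tr}(XUYU^*)^2$ is $\kappa\operatorname{Var}X_{11}\operatorname{Var}Y_{11}$.

**Lemma 4.4.** *For $m\ge2$, the joint cumulant of $Z_{k_1}(s_1,t_1),\dots,Z_{k_m}(s_m,t_m)$ differs from that of $\widehat Z_{k_1}(s_1,t_1),\dots,\widehat Z_{k_m}(s_m,t_m)$ by $O(\varepsilon\kappa)$.*

*Proof.* Up to $O(\varepsilon\kappa)$, we may keep in (4.2) only those $\pi$ for which $\mathcal G_\pi$ is a doubled cycle, of length $2\ell$ say. Such a $\pi$ is a pairing. The $m$ polygons become closed walks which together use each edge once.

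Suppose that $\ell\ge2$. At each vertex, either both passages cross from one side to the other, or both turn back.

*(i) There is no turning vertex.* The walks wind around the cycle twice in total. So $m=2$ and $k_1=k_2=\ell$, and $\pi$ is one of the $2\ell$ type-preserving identifications of the two polygons. Of these, $\ell$ reverse the orientation and give $\tau=\operatorname{Tr}(SS^T)^\ell$. The other $\ell$ preserve it and give $\tau=\operatorname{Tr}(KK^*)^\ell$. The total is $\gamma_\ell\,g(s_1,s_2)^\ell g(t_1,t_2)^\ell$, which is the covariance of $\sqrt{\gamma_\ell}\,W_\ell$.

*(ii) There is a turning vertex.* The turning vertices cut the cycle into arcs, and each walk runs along one arc and back. Thus each $2k$-gon is folded onto a path with $k$ edges, along one of its $k$ axes through opposite vertices. The $2m$ endpoints of the paths are then paired so as to form a single cycle. Conversely, each choice of axes and of such a pairing of endpoints gives a different $\pi$ of this kind. The case $\ell=1$, where $m=2$ and $k_1=k_2=1$, also fits this description.

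In a folded polygon each edge carries $S$ or $S^T$, and each interior vertex has weight $s(1-s)$ or $t(1-t)$. Summing over the axes, we obtain a quadratic form in the marks at the two ends. It is
$$k\sigma^{k-1}\,x^TS(S^TS)^{(k-1)/2}y$$
for odd $k$, and
$$\tfrac k2\sigma^{k-2}\big[t(1-t)\,x^T(SS^T)^{k/2}x+s(1-s)\,y^T(S^TS)^{k/2}y\big]$$
for even $k$.

By Wick's formula, the sum over the pairings of endpoints is the joint cumulant of these forms when the $x_i,y_j$ are replaced by independent Brownian bridges. By the singular value decomposition of $S$ and orthogonal invariance, the centered forms then have the joint law of the processes $\sum_r\lambda_r^kH_{k,r}$. □

### 4.4. Tightness

**Lemma 4.5.** *Fix $k$, and let $\overline Z_k=\kappa^{-1/2}(Z_k-\mathbb EZ_k)$. Then $\mathbb E\sup_{s,t}|\overline Z_k|^4$ is bounded uniformly in $n$ and $U$. If $\varepsilon/\kappa\to0$, then $\overline Z_k$ is tight in $D([0,1]^2)$, with continuous limit points.*

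*Proof.* Split the sum defining $Z_k$ according to which row indices coincide and which column indices coincide. Reduce the powers of the marks by means of $x_i^2=s(1-s)+(1-2s)x_i$, and similarly for $y_j$.

This writes $Z_k$ as a fixed linear combination, with coefficients polynomial in $(s,t)$, of sums $M(s,t)$ of the following kind. Distinct vertices of the same type have distinct indices. Each vertex has at most one mark, and each vertex with $d_v=1$ has one. The terms with no mark add up to $\mathbb EZ_k$. It suffices to treat one $M$ with $p$ row marks and $q$ column marks, where $p+q\ge1$.

The variable $M$ is centered. By Möbius inversion it is a fixed linear combination of marked sums. So $\mathbb E|M|^4\le C\kappa^2$, by (4.3).

By telescoping, $M(s+h,t)-M(s,t)$ is a combination of marked sums, each having one special mark $x_i(s+h)-x_i(s)$. A block containing a special mark has cumulant $O(h)$. So the second cumulants of the increment are $O(h\kappa)$.

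In a fourth cumulant, the partitions for which the special marks meet at least two blocks contribute $O(h^2\kappa)$. In the other partitions, $\mathcal G_\pi$ has a vertex with $d_v\ge4$, and the contribution is $O(h\varepsilon\kappa)$. Hence
$$\mathbb E|M(s+h,t)-M(s,t)|^4\le C(h^2\kappa^2+h\varepsilon\kappa).\tag{4.4}$$

On $[0,2/3]^2$, the process $\widetilde M=(1-s)^{-p}(1-t)^{-q}M$ also satisfies (4.4). The processes $x_i(s)/(1-s)$ are independent martingales, and the indices in $M$ are distinct. So $\widetilde M$ is a martingale in $s$ given the $C_j$, and likewise in $t$ given the $R_i$. Doob's inequality, applied in $s$ and then in $t$, gives
$$\mathbb E\sup_{s\le s'\le s+h}\ \sup_{t\le2/3}|\widetilde M(s',t)-\widetilde M(s,t)|^4\le C(h^2\kappa^2+h\varepsilon\kappa).$$
We sum over $O(1/h)$ strips and repeat the argument with $s$ and $t$ exchanged. The modulus of continuity of $\kappa^{-1/2}\widetilde M$ at scale $h$ then has fourth moment at most $C(h+\varepsilon/\kappa)$.

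Since $M(0,0)=0$, this proves both assertions on $[0,2/3]^2$. The symmetries $R_i\mapsto1-R_i$ and $C_j\mapsto1-C_j$ change $M$ into $\pm M$ at the reflected point, up to one-sided limits. They give the three other corners of the square. □

### 4.5. Proof of Theorem 3.2

By (2.1), $\mathbb E\mathcal T(f)-n\Phi_f=\mathbb E\mathcal Z(f)$. So (1) and (3) are equivalent, by (3.1). Dominated convergence shows that (2) implies (3).

Under (1), Theorem 3.1 gives convergence of all the expected moments. Changing one $R_i$ or one $C_j$ changes $\operatorname{Tr}(P_sQ_t)^k$ by at most $k$. The bounded differences inequality and the Borel–Cantelli lemma then yield (2).

Finally, under (1), $n^{-1/2}(\mathcal Z(f)-\mathbb E\mathcal Z(f))\to0$ in probability. This holds pointwise for $f\in\mathcal C^\nu$ by Theorem 3.1, and uniformly for polynomials by Lemmas 4.1 and 4.5. Donsker's theorem for $(G,F)$ completes the proof. □

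### 4.6. Proofs of Theorem 3.3 and Corollary 3.4

(1) By (4.3) and Lemma 4.4, and because $\kappa\ge1$, the joint cumulants of the $\overline Z_k$ are bounded and differ from those of the $\kappa^{-1/2}\widehat Z_k$ by $O(\varepsilon)$. The latter variables are polynomials of degree at most two in Gaussian variables, with bounded variances. They therefore have uniformly exponential tails, and their limit laws are determined by their moments. With Lemma 4.1, this proves the finite dimensional statement for polynomials.

The statement extends to $\mathcal C^\nu$ by density, since Theorem 3.1 and (2.2) are uniform in $n$.

The increments of $\kappa^{-1/2}\widehat Z_k$ have variance $O(|s-s'|+|t-t'|)$. By equivalence of moments for Gaussian polynomials and Kolmogorov's criterion, these processes are tight. Lemma 4.5 gives the functional statement.

(2) For $\operatorname{Cov}(Z_1,Z_2)$ there are three marks of each type, so (4.2) has a single term:
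$$\operatorname{Cov}(Z_1,Z_2)=\sigma^2(1-2s)(1-2t)\,\kappa_6 .$$
On the other hand, $\operatorname{Cov}(\widehat Z_1,\widehat Z_2)=0$. The normalized variables have bounded fourth moments, so covariances pass to the limit. Hence $\kappa_6/\kappa\to0$.

(3) By (4.3), the normalized cumulants of order $m\ge3$ are $O(\kappa^{1-m/2})$. Density and tightness are handled as in (1). □

For the corollary, note that $\operatorname{Var}\widehat Z_k\le2k^2\sigma^{2k}\sum_r(\lambda_r^4+\mu_r^4)$ when $k\ge2$. So only $k=1$ contributes to the limit. The weights $\lambda_r\kappa^{-1/2}$ tend uniformly to $0$ and their squares sum to $1$. By the central limit theorem, $\kappa^{-1/2}\sum_r\lambda_rB_r\otimes B'_r$ tends to $W_1$. □

## 5. Moments

We prove Proposition 4.3. In this section, $|M|_p$ is the entrywise $\ell^p$ norm of a matrix and $\|M\|_p$ is its Schatten norm. Its diagonal part is $\Delta M$, and $\circ$ is the entrywise product.

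We use the matrix Efron–Stein inequality of Paulin, Mackey and Tropp [12, Theorem 4.2], applied to the Hermitian dilation, in the following form. Let $M$ be a bounded matrix-valued function of finitely many independent variables. Let $\delta_\alpha$ be the change in $M$ when the $\alpha$-th variable is resampled. For every integer $q\ge1$,
$$\mathbb E\|M-\mathbb EM\|_{2q}^{2q}\le C\,\mathbb E\Big(\Big\|\sum_\alpha\delta_\alpha\delta_\alpha^*\Big\|_q^q+\Big\|\sum_\alpha\delta_\alpha^*\delta_\alpha\Big\|_q^q\Big),\tag{5.1}$$
where $C$ depends only on $q$. The scalar case is included.

Fix a pattern with all $d_v\ge2$. Let $D_v=\operatorname{diag}(\omega_v(1),\dots,\omega_v(n))$, where the $\omega_v(j)$ are independent and uniform on the $d_v$-th roots of unity. A *word* of order $k\ge0$ is a product
$$\mathbf w=A_0D_{v_1}A_1\cdots D_{v_k}A_k,\qquad A_l\in\{U,U^*\},\quad v_l\ne v_{l+1}.$$
Every word is unitary.

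**Lemma 5.1.** *Let $\mathbf w$ be a word of order $k$. With constants depending only on $k$,*
$$\mathbb E|\mathbf w|_4^4\le C\kappa_4,\qquad\mathbb E|\mathbf w|_6^6\le C\kappa_6.\tag{5.2}$$
*If $k\ge1$ and $A\in\{U,U^*,U^T,\overline U\}$, then*
$$\|\mathbb E\mathbf w\|_2^2+\mathbb E\|\Delta\mathbf w\|_2^2\le C\kappa_4,\qquad\|\mathbb E\mathbf w\|_4^4+\mathbb E\|\Delta\mathbf w\|_4^4\le C\kappa_6,\tag{5.3}$$
$$\mathbb E\|A\circ\mathbf w\|_4^4\le C\kappa_6.\tag{5.4}$$

*Proof.* We argue by induction on $k$; the case $k=0$ is clear.

Replace one variable $\omega_v(j)$ by another number of modulus at most $1$. Expand the new word, and sort the terms by the first and last positions at which the increment of $D_v$ is used. The change in $\mathbf w$ is then a sum of boundedly many terms
$$b_j\,\mathbf w'e_je_j^*\mathbf w'',\qquad|b_j|\le4.\tag{5.5}$$
Here $\mathbf w'$ is the part of $\mathbf w$ before an occurrence of $D_v$, and $\mathbf w''$ is the part after an occurrence. They are words of lower order and do not depend on $j$.

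*The mean.* Write $\mathbf w=A_0D_v\tilde{\mathbf w}$. Since $\omega_v(j)$ is centered, in the $j$-th row of $\mathbb E[D_v\tilde{\mathbf w}]$ we may subtract from $\tilde{\mathbf w}$ its value at $\omega_v(j)=0$. By (5.5), $\mathbb E\mathbf w$ is a sum of boundedly many terms $A_0\,\mathbb E[\Xi\,\mathbf w'']$, where $\Xi$ is diagonal and $|\Xi_{jj}|\le4|\mathbf w'_{jj}|$. Each $\mathbf w'$ has order at least $1$, because $v_2\ne v_1$.

The induction hypothesis now gives the bounds on $\|\mathbb E\mathbf w\|_2$ and $\|\mathbb E\mathbf w\|_4$ in (5.3). These control the means in all the other estimates. Indeed, for $M=\mathbb E\mathbf w$, whose entries have modulus at most $1$,
$$|M|_4^4\le\|M\|_2^2,\qquad|M|_6^6\le|M|_4^4\le\|M\|_4^4,\qquad\|\Delta M\|_q\le\|M\|_q .$$
Also $\|A\circ M\|_4\le\|M\|_4$, by interpolation between the Hilbert–Schmidt norm and Schur's inequality for the operator norm.

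*The fluctuations.* Apply the scalar form of (5.1) to each entry, and use (5.5). For (5.2), with $p=4$ or $6$, Jensen's inequality gives
$$\sum_{a,b}\Big(\sum_j|\mathbf w'_{aj}|^2|\mathbf w''_{jb}|^2\Big)^{p/2}\le\sum_{a,b,j}|\mathbf w'_{aj}|^p|\mathbf w''_{jb}|^2=|\mathbf w'|_p^p .$$
For (5.3), with $q=1$ or $2$,
$$\sum_a\Big(\sum_j|\mathbf w'_{aj}|^2|\mathbf w''_{ja}|^2\Big)^q\le\sum_{a,j}|\mathbf w'_{aj}|^{2q}|\mathbf w''_{ja}|^2\le|\mathbf w'|_{2q+2}^{2q+2}+|\mathbf w''|_{2q+2}^{2q+2}.$$
In both cases the induction hypothesis concludes.

For (5.4) we use (5.1) with $q=2$. The change in $A\circ\mathbf w$ is a sum of terms $b_jN_j$, where $N_j=\operatorname{diag}(\mathbf w'_{\cdot j})\,A\operatorname{diag}(\mathbf w''_{j\cdot})$. Put $E_j=\operatorname{diag}(|\mathbf w''_{j\cdot}|^2)$. By Cauchy–Schwarz,
$$\Big|\Big(\sum_jN_jN_j^*\Big)_{ab}\Big|^2=\Big|\sum_j\mathbf w'_{aj}\overline{\mathbf w'_{bj}}\,(AE_jA^*)_{ab}\Big|^2\le\sum_j|\mathbf w'_{aj}|^2\,|(AE_jA^*)_{ab}|^2 .$$
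Summing over $b$ and $a$, we get
$$\Big\|\sum_jN_jN_j^*\Big\|_2^2\le\sum_{a,j,l}|\mathbf w'_{aj}|^2|A_{al}|^2|\mathbf w''_{jl}|^4\le\kappa_6+|\mathbf w''|_6^6 .$$
The sum $\sum_jN_j^*N_j$ is treated symmetrically, and (5.2) gives (5.4). □

*Proof of Proposition 4.3.* Choose an Euler circuit of $\mathcal G$ and a nonempty set $I$ of vertices. Cut the circuit at every visit to $I$, and insert $D_v$ at every visit to a vertex $v\notin I$. Each piece becomes a word, and a piece with equal endpoints has order at least $1$. The expectation of $\omega_v(j_1)\cdots\omega_v(j_{d_v})$ is $1$ if $j_1=\dots=j_{d_v}$, and $0$ otherwise. Therefore
$$\tau(\mathcal G)=\mathbb E\sum_{(i_v)_{v\in I}}\ \prod_{\text{pieces }\mathbf w:\,u\to v}\mathbf w_{i_ui_v}.\tag{5.6}$$

With $I=\{v\}$, this reads $\tau(\mathcal G)=\mathbb E\operatorname{Tr}(\Delta\mathbf w_1\cdots\Delta\mathbf w_{d_v})$. By (5.3) and Hölder's inequality, $|\tau(\mathcal G)|\le C\kappa_4$. If some $d_v\ge3$, we get the better bound $C\kappa_4^{1/2}\kappa_6^{1/2}$.

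Suppose now that all $d_v=2$ and that $\mathcal G$ is not a doubled cycle. Then some vertices $u,v$ are joined by exactly one edge. Otherwise the edge multiplicities at each vertex would be $(2,2)$ or $(4)$, and $\mathcal G$ would be a doubled cycle.

If we cut at $\{u,v\}$, an even number of pieces join $u$ and $v$. So one of them passes through a third vertex $z$. Take $I=\{u,v,z\}$. The six pieces form a $4$-regular multigraph on $I$ which contains a triangle. The other three edges form a second triangle, or three loops, or a loop and a double edge. We treat these cases in turn, writing each formula up to transposition of the factors.

*A second triangle.* Then (5.6) is $\mathbb E\operatorname{Tr}(N_1N_2N_3)$, where each $N_r$ is an entrywise product of two words. We have $\mathbb E\|N_r\|_2^2\le C\kappa_4$ by (5.2), and $\|N_r\|_\infty\le1$. So $\mathbb E\|N_r\|_4^4\le C\kappa_4$ as well. The factor joining $u$ and $v$ is $A\circ\mathbf w$, with $\mathbf w$ of order at least $1$. Hölder's inequality with exponents $(4,4,2)$ and (5.4) give $C\kappa_6^{1/4}\kappa_4^{3/4}$.

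*Three loops.* We have the trace of a product of three unitary matrices and three matrices $\Delta\mathbf w$. The exponents $(2,4,4)$ and (5.3) give $C\kappa_4^{1/2}\kappa_6^{1/2}$.

*A loop and a double edge.* We have
$$\mathbb E\sum_{a,b}\big(\mathbf w_1(\Delta\mathbf w_2)\mathbf w_3\big)_{ab}(\mathbf w_4)_{ab}(\mathbf w_5)_{ab}(\mathbf w_6)_{ab}.$$
The entrywise exponents $(2,6,6,6)$, with (5.3) and (5.2), give $C\kappa_4^{1/2}\kappa_6^{1/2}$.

Since $\kappa_6\le\kappa_4$, both bounds of the proposition hold up to a constant depending only on $\mathcal G$. The quantities $\tau(\mathcal G)$, $\kappa$ and $\varepsilon$ are multiplicative under tensor products. Applying the bounds to $U^{\otimes m}$, taking $m$-th roots and letting $m\to\infty$ removes the constant. □

## 6. Appendix: Proof of Proposition 4.2

The letter $L$ denotes a quantity $C(s,t)\eta^{-p}$, with $p$ absolute, which may change from line to line. We use the Efron–Stein inequality in the form $\operatorname{Var}\Sigma\le\sum_j\mathbb E|\Sigma-\Sigma^j|^2$, where $\Sigma^j$ is any variable not depending on the $j$-th coordinate.

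It is convenient to replace $U$ by an arbitrary contraction $V$. Let $u^2=w\in\Omega_\eta$, and set
$$A=\begin{pmatrix}0&V\\V^*&0\end{pmatrix},\qquad D=X\oplus Y=\operatorname{diag}(\xi_1,\dots,\xi_{2n}),\qquad\Gamma=A(1-uDA)^{-1}.$$
The $\xi_j$ are independent, bounded and centered, with variance $1$. A superscript $j$ means that $\xi_j$ has been replaced by $0$. Put $\mathsf S_{ab}=|A_{ab}|^2$, a symmetric substochastic matrix, and $\rho_a=\sum_b|A_{ab}|^4$.

**Step 1: a deterministic bound.** The spectrum of $X$ lies in $[-\sqrt{s/(1-s)},\sqrt{(1-s)/s}]$. Hence $X^2\le1+\alpha X$ for a real $\alpha=\alpha(s)$. Likewise $Y'=VYV^*$ satisfies $Y'^2\le1+\alpha'Y'$.

Let $\phi$ be a unit vector, $\psi=Y'\phi$ and $e=\phi-wX\psi$. The numbers $\langle\psi,\phi\rangle$ and $\langle\psi,X\psi\rangle$ are real, and $\langle\psi,\phi\rangle-w\langle\psi,X\psi\rangle=O(\|e\|)$. Taking imaginary parts shows that $w\langle\psi,X\psi\rangle$ is $O(\|e\|/\eta)$, and then so is $\langle\psi,\phi\rangle$. Therefore
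$$1-2\|e\|\le|w|^2\|X\psi\|^2\le|w|^2\|\psi\|^2+C\|e\|/\eta\le|w|^2+C\|e\|/\eta .$$
So $\|e\|\ge\eta^2/C$, that is, $\|(1-wXY')^{-1}\|\le C\eta^{-2}$.

The same argument applies with rows and columns exchanged, or with some $\xi_j$ set to $0$. Since $(1-uDA)^{-1}=(1+uDA)(1-w(DA)^2)^{-1}$, this matrix, $\Gamma$ and the $\Gamma^j$ all have norm at most $L$.

**Step 2: identities.** We have $\Gamma=A+uAD\Gamma$ and $\Gamma(u)^*=\Gamma(\bar u)$. Put $\chi_j=1-u\xi_j\Gamma^j_{jj}$. The resolvent identity gives
$$\Gamma^j_{jb}=\chi_j\Gamma_{jb},\qquad\Gamma_{ab}-\Gamma^j_{ab}=u\xi_j\chi_j\Gamma_{aj}\Gamma_{jb}.\tag{6.1}$$
In particular $|\chi_j|\le L$ and $|\chi_j-1|\le L|\Gamma_{jj}|$. As $\Gamma^j$ is independent of $\xi_j$,
$$\mathbb E[\xi_j\Gamma_{jb}]=u\,\mathbb E[\xi_j^2\chi_j\Gamma_{jj}\Gamma_{jb}].\tag{6.2}$$

Write $m_a=\mathbb E\Gamma_{aa}$, $\varsigma_a^2=\operatorname{Var}\Gamma_{aa}$ and $\theta_a^2=\mathbb E|\Gamma_{aa}|^2$. Powers of these vectors are taken entrywise. Our aim is to show that, when $V=U$,
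$$\sum_a\theta_a^2\le L\kappa.\tag{6.3}$$

**Step 3: the variance of a diagonal entry.** The matrices $(|\Gamma_{jb}|^2)$ and $(|\Gamma_{jb}\Gamma_{bj}|)$ have row and column sums at most $L$. So their operator norms are at most $L$.

Let $\Theta_a=\sum_j\mathsf S_{aj}|\Gamma_{jj}|^2$. By (6.1), $|\Theta_a-\Theta_a^l|\le L\sum_j\mathsf S_{aj}|\Gamma_{jl}\Gamma_{lj}|$. Hence $\operatorname{Var}\Theta_a\le L\rho_a$, and
$$\mathbb E\Theta_a^2\le L\rho_a+\|\theta\|_\infty^2(\mathsf S\theta^2)_a.\tag{6.4}$$

Next let $N_a=(\sum_b|\Gamma_{ab}|^4)^{1/4}$ and $\Psi_b=|\Gamma_{ab}|^2\overline{\Gamma_{ab}}$. We insert $\Gamma=A+uAD\Gamma$ in $N_a^4=\sum_b\Gamma_{ab}\Psi_b$ and use $\mathbb E[\xi_j\Gamma^j_{jb}\Psi^j_b]=0$. This gives
$$\mathbb EN_a^4=\mathbb E\Big[\sum_bA_{ab}\Psi_b+u\sum_{j,b}A_{aj}\xi_j(1-\chi_j)\Gamma_{jb}\Psi_b+u\sum_{j,b}A_{aj}\xi_j\chi_j\Gamma_{jb}(\Psi_b-\Psi_b^j)\Big].$$
The first sum is at most $\rho_a^{1/4}N_a^3$ in modulus. The second is at most $L\Theta_a^{1/2}\|\Psi\|_2\le L\Theta_a^{1/2}N_a^3$. For the third, (6.1) yields
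$$|\Psi_b-\Psi^j_b|\le L\big(|\Gamma_{ab}|^2+|\Gamma_{aj}|^2\big)|\Gamma_{aj}||\Gamma_{jb}|,$$
so that it is at most
$$L\sum_{j,b}|A_{aj}\Gamma_{aj}|\,|\Gamma_{jb}|^2\,|\Gamma_{ab}|^2+L\sum_j|A_{aj}||\Gamma_{aj}|^3\le L\rho_a^{1/4}N_a^3 .$$
Hölder's inequality now gives $\mathbb EN_a^4\le L(\rho_a+\mathbb E\Theta_a^2)$. Replacing $u$ by $\bar u$ gives the same bound for the $a$-th column. By Efron–Stein, (6.1) and (6.4),
$$\varsigma_a^2\le L\,\mathbb E\sum_j|\Gamma_{aj}|^2|\Gamma_{ja}|^2\le L\big(\rho_a+\|\theta\|_\infty^2(\mathsf S\theta^2)_a\big).\tag{6.5}$$

**Step 4: the mean of a diagonal entry.** Let $E=\mathbb E\Gamma-A=uA\,\mathbb E[D\Gamma]$. By (6.2) and Cauchy–Schwarz,
$$\sum_j|E_{ja}|^2\le L\sum_j\theta_j^2\,\mathbb E|\Gamma_{ja}|^2\le L\|\theta\|_\infty^2 .$$

The variable $\chi_j^2\Gamma_{jj}\Gamma_{ja}=\Gamma^j_{jj}\Gamma^j_{ja}$ is independent of $\xi_j$. Since $\mathbb E\xi_j^2=1$ and $|\chi_j-1|\le L|\Gamma_{jj}|$, the right side of (6.2), with $b=a$, equals
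$$u\,\mathbb E[\Gamma_{jj}\Gamma_{ja}]+O\big(L\,\mathbb E[|\Gamma_{jj}|^2|\Gamma_{ja}|]\big).$$
Moreover $|\Gamma_{jj}|^2\le|m_j|^2+L|\Gamma_{jj}-m_j|$. Therefore
$$\big|\mathbb E[\xi_j\Gamma_{ja}]-um_j(A_{ja}+E_{ja})\big|\le L(\varsigma_j+|m_j|^2)\,(\mathbb E|\Gamma_{ja}|^2)^{1/2}.$$

Since $A_{aa}=0$, we have $m_a=u\sum_jA_{aj}\mathbb E[\xi_j\Gamma_{ja}]$. Using Cauchy–Schwarz once more, we obtain
$$m=w\mathsf Sm+r,\qquad|r_a|^2\le L\sum_j\mathsf S_{aj}\big(\varsigma_j^2+\|\theta\|_\infty^2\theta_j^2\big).\tag{6.6}$$

**Step 5: continuity.** The matrix $\mathsf S$ is a contraction on $\ell^1$, $\ell^2$ and $\ell^\infty$, and $|w|\le1-\eta$. Thus (6.5) and (6.6) give, for $p=2$ and $p=\infty$,
$$\|\theta\|_p\le L_0\big(\|\rho^{1/2}\|_p+\|\theta\|_\infty\|\theta\|_p\big).\tag{6.7}$$
Here $L_0$ is a fixed quantity of the form $L$, valid for all $n$, all $V$ and all $w\in\Omega_\eta$.

Set $\delta=1/(8L_0^2)$, and suppose that all $\rho_a\le\delta^2$. Then (6.7) with $p=\infty$ excludes the value $\|\theta\|_\infty=1/(2L_0)$. The set $\Omega_\eta$ is star-shaped about $0$, and $\theta$ is continuous in $u$ and vanishes at $u=0$. Hence $\|\theta\|_\infty<1/(2L_0)$ throughout. The case $p=2$ then gives
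$$\sum_a\theta_a^2\le4L_0^2\sum_a\rho_a.\tag{6.8}$$

**Step 6: removing the localized rows and columns.** Let $A,\Gamma$ correspond to $U$. Since $\sum_a\rho_a=2\kappa$, at most $2\kappa/\delta^2$ indices have $\rho_a>\delta^2$. Set the corresponding rows and columns of $U$ to zero. This gives a contraction, with associated matrices $A',\Gamma'$, to which (6.8) applies.

In Hilbert–Schmidt norm, $\|A-A'\|_2^2\le4\kappa/\delta^2$. Furthermore,
$$\Gamma-\Gamma'=(1-uAD)^{-1}(A-A')(1-uDA')^{-1}.$$
By Step 1, $\|\Gamma-\Gamma'\|_2^2\le L\kappa$. Together with (6.8), this proves (6.3).

**Step 7: conclusion.** For $V=U$ we have
$$2\Lambda(w)=\operatorname{Tr}[(1-uDA)^{-1}-1]=u\sum_j\xi_j\Gamma_{jj}.$$
So (6.2) and (6.3) give $|\mathbb E\Lambda(w)|\le L\kappa$.

Since $\partial_u\Gamma=\Gamma D\Gamma$, (6.1) gives
$$2(\Lambda-\Lambda^j)=u\xi_j\chi_j\big(\Gamma_{jj}+u\,\partial_u\Gamma_{jj}\big).$$
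For a small absolute constant $c_0$, the disc $|u'-u|\le c_0\eta|u|$ satisfies $u'^2\in\Omega_{\eta/2}$. Cauchy's formula on this disc and (6.3) yield $\sum_j\mathbb E|u\,\partial_u\Gamma_{jj}|^2\le L\kappa$. By Efron–Stein, $\operatorname{Var}\Lambda(w)\le L\kappa$. □
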